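\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\Tr}{\mathsf{Tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\hn}[1]{\|#1\|_{\calH}}
\newcommand{\hS}{\widehat\Sigma}
\newcommand{\tS}{\widetilde\Sigma}

\title{The Exact Cost of Local Steps in Non-parametric FedAvg and FedProx:\\
Beyond the Condition Number}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
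Su, Xu and Yang bounded the prediction error of early-stopped FedAvg and FedProx in kernel regression by the centralized bound times a condition number $\kappa$. This number grows linearly in $\tau=\eta s$, the stepsize times the number of local steps, and for large $\tau$ it cancels the speed-up that local steps are meant to give.

We determine the true dependence on $\tau$. Under the same hypotheses, we prove a stronger bound that involves the full spectra of the local kernel matrices. It gives the worst-case error up to absolute constants, for every eigenvalue profile and every number $M\ge2$ of clients. With $N$ samples, eigenvalues $j^{-\beta}$ and $1\le\tau\le N$, this error is of order
$\tau^{1/(\beta+1)}N^{-\beta/(\beta+1)}+\min\{\tau M/N,(\tau/N)^{\beta/(\beta+1)}\}$,
where the earlier bound is $\tau N^{-\beta/(\beta+1)}$. We then let each client draw $n$ covariates at random, from overlapping distributions. Under a standard leverage condition, $\kappa$ can be replaced by $1+\tau/n^\beta$. The best error after $t$ rounds is then of order $1/(tn^\beta)+N^{-\beta/(\beta+1)}$. This holds for all $n$ and $M$, with no logarithmic factor and with a matching lower bound.
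\end{abstract}

\section{Introduction}

In federated learning (FL), many clients fit a common model while their data stay on their own devices. Communication with the server is the expensive resource. The two standard algorithms, FedAvg \cite{mcmahan} and FedProx \cite{fedprox}, economize on it by doing substantial local work between consecutive averaging steps. As a side effect, their limit points do not minimize the global empirical risk \cite{fedsplit}.

Su, Xu and Yang \cite{sxy} showed that this need not harm estimation. They studied regression in a reproducing kernel Hilbert space (RKHS) $\calH$, with $N$ observations split arbitrarily among $M$ clients. Let $\eta$ be the stepsize, $s$ the number of local steps, and $\tau=\eta s$. Their main result \cite[Theorem 1]{sxy} states that, for every $f\in\calH$, the global model $f_t$ satisfies
\begin{equation}\label{eq:sxy}
\E_\xi\|f_t-f\|_N^2\le\frac{3\kappa}{2e\tau t}\big(\hn{f_0-f}^2+1\big)+\frac{3\kappa}{N}\|\Delta_f\|^2,
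\qquad 1\le t\le T.
\end{equation}
Here $\Delta_f$ records how far the clients' true models are from $f$. The stopping time $T$ is the last round with $\frac{\sigma^2}{N}\sum_j\min\{1,\tau t\lambda_j\}\le\frac1{2e\tau t}$, where the $\lambda_j$ are the eigenvalues of the normalized kernel matrix. The condition number $\kappa$ is of order $1+\tau\mu_1$, where $\mu_1\ge\lambda_1$ is the largest eigenvalue of any local kernel matrix.

The factor $\kappa$ has two consequences. First, for $\lambda_j\asymp j^{-\beta}$ and $\tau\ge1$, the best guarantee in \eqref{eq:sxy} is $\tau$ times the minimax rate $N^{-\beta/(\beta+1)}$. \emph{How much accuracy do local steps really cost?} Second, $\kappa/(\tau t)\ge\lambda_1/t$ for all $\eta$ and $s$. Thus \eqref{eq:sxy} needs order $N^{\beta/(\beta+1)}$ rounds to certify the minimax rate, as many as plain gradient descent. \emph{How many rounds can local steps save at no cost in the rate?} We answer both questions up to constant factors.

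\paragraph*{Contributions}
Section \ref{sec:fixed} keeps the hypotheses of \cite{sxy}. Theorem \ref{thm:upper} improves every term of \eqref{eq:sxy}. Its main feature is that the excess variance due to local steps is at most an additive $\sigma^2\tau M/N$. Theorem \ref{thm:exact} shows that the resulting worst-case error is exact up to absolute constants for every eigenvalue profile. For polynomial decay, the loss relative to the minimax rate ranges from $\tau^{1/(\beta+1)}$ with few clients to $\tau^{\beta/(\beta+1)}$ with many (Corollary \ref{cor:poly}).

Section \ref{sec:free} removes $\kappa$. Theorem \ref{thm:free} shows that both algorithms obey the centralized bound, for all data and all $\tau$, in the norm defined by the resolvent average of the local covariances. The only loss comes from comparing this norm with the norm of interest.

Section \ref{sec:random} carries out the comparison for random covariates. Theorem \ref{thm:random} replaces $\kappa$ by a constant times $1+\tau/n^b$, where $n$ is the smallest local sample size and $b\ge1$ measures the smoothness of the kernel. For $b=\beta$, Theorem \ref{thm:rounds} shows that
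\[
\Theta\big(1+N^{\beta/(\beta+1)}/n^{\beta}\big)
\]
rounds suffice for the minimax rate, and that in general the two algorithms need this many. The saving is polynomial in $n$, even when $n$ is far below the effective dimension $N^{1/(\beta+1)}$.

\subsection{Related work}

\paragraph*{On FedAvg and FedProx}
The closest work is \cite{sxy}, which extends the early-stopping analysis of \cite{rwy}. We take the model and the recursion in Proposition \ref{prop:rec} from it, and we know of no published improvement of the factor $\kappa$ in \eqref{eq:sxy}. The displacement of the limit point by local updates is studied in \cite{fedsplit,charles,wang}. For general convex losses, Patel et al.\ \cite{patel24} show that a term of order $1/t$ survives any number of local steps; the bias part of Theorem \ref{thm:exact} is the same phenomenon. Faster rates under bounded Hessian dissimilarity are proved in \cite{patel26}. These results measure optimization error. They do not address the overfitting caused by reusing a noisy sample in infinite dimensions.

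\paragraph*{Distributed kernel regression}
Averaging local estimators once, which is the case $t=1$, is minimax optimal if the local samples are large enough \cite{zdw,lincevher}. Additional rounds with Newton-type corrections weaken this requirement \cite{lwz,meng}. Those algorithms differ from the two studied here, and their guarantees assume identically distributed data and restrict the number of clients.

\paragraph*{Tools}
The resolvent average is due to Bauschke, Moffat and Wang \cite{bmw}. The relation between averaged proximal maps and the proximal average was used for optimization in \cite{yu}; see \cite{splitting} for the connection with FedProx. Our contribution here is to show that this average also controls FedAvg, and the noise in both algorithms. The hard instances for Theorem \ref{thm:exact} resemble the classical worst cases for wrongly weighted least squares \cite{bw}. Lemma \ref{lem:multi} combines the link between resolvents and quadrature \cite{bach} with multilevel residual correction, as in \cite{krieg}.

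\section{Problem Formulation}

\paragraph{System model.}
Client $i\in[M]$ holds $n_i\ge1$ pairs $(x_{ij},y_{ij})$. We put $N=\sum_in_i$, $w_i=n_i/N$ and $n=\min_in_i$.

\paragraph{Data heterogeneity.}
The responses are $y_{ij}=f_i^*(x_{ij})+\xi_{ij}$. The noise variables are independent and centered, with variance at most $\sigma^2$. Until Section \ref{sec:random} the covariates are fixed and arbitrary. For a reference function $f$, the vector $\Delta_f\in\reals^N$ has entries $f_i^*(x_{ij})-f(x_{ij})$.

\paragraph{Non-parametric regression.}
The $f_i^*$ lie in a separable RKHS $\calH$ with kernel $k$, normalized so that $k(x,x)\le1$. Write $k_x=k(\cdot,x)$. Define $S_i:\calH\to\reals^{n_i}$ and $S:\calH\to\reals^N$ by
\[
S_if=n_i^{-1/2}(f(x_{ij}))_j,\qquad Sf=N^{-1/2}(f(x_{ij}))_{i,j}.
\]
The empirical covariances are $\hS_i=S_i^*S_i$ and $\hS=S^*S=\sum_iw_i\hS_i$. The normalized kernel matrices are $K_i=S_iS_i^*$ and $K=SS^*$. Let $\lambda_1\ge\dots\ge\lambda_N$ be the eigenvalues of $K$. Let $\mu_1\ge\dots\ge\mu_N$ be the eigenvalues of $K_1,\dots,K_M$, pooled and sorted. Since $\Tr K_i\le1$,
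\begin{equation}\label{eq:mu}
\mu_1\le1,\qquad \textstyle\sum_j\mu_j\le M.
\end{equation}

\paragraph{Additional notation.}
For a positive trace-class operator $Q$, let $\|g\|_Q^2=\ip{g}{Qg}$, and let $\lambda_j(Q)$ be its $j$-th largest eigenvalue. The empirical norm is $\|g\|_N=\|g\|_{\hS}$. A norm without subscript is a Euclidean, Hilbert or operator norm. The constants $c,C>0$ may change from line to line.

\section{FedAvg and FedProx}

Let $\ell_i(f)=\frac1{2n_i}\sum_j(f(x_{ij})-y_{ij})^2$. Starting from a fixed $f_0\in\calH$, the server forms $f_t=\sum_iw_if_{i,t}$ in round $t$.

\paragraph{FedAvg}
Client $i$ obtains $f_{i,t}$ from $f_{t-1}$ by $s$ gradient steps of size $\eta$ on $\ell_i$. We assume $\eta\mu_1\le1$. In statements where the design varies or is random, we assume $\eta\le1$, which implies this.

\paragraph{FedProx}
Here $f_{i,t}$ minimizes $\ell_i(f)+\frac1{2\eta}\hn{f-f_{t-1}}^2$. Any $\eta>0$ is allowed, and we set $s=1$.

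\medskip\noindent
All results hold for both algorithms. Every value of $\tau=\eta s>0$ is available to either.

\section{Recursive Dynamics of FedAvg and FedProx}\label{sec:dyn}

Let $r(u)=(1-u/s)^s$ on $[0,s]$ for FedAvg, and $r(u)=1/(1+u)$ on $[0,\infty)$ for FedProx. Put $q(u)=(1-r(u))/u$, with $q(0)=1$. Then $q$ is non-increasing, and
\begin{equation}\label{eq:rq}
\max\{0,1-u\}\le r(u)\le\frac1{1+u},\qquad
\frac1{1+u}\le q(u)\le\min\Big\{1,\frac1u\Big\}\le\frac2{1+u}.
\end{equation}
Let $W$ be the block diagonal matrix with blocks $q(\tau K_i)$, and set
\[
L=\sum_iw_i\,r(\tau\hS_i),\qquad A=I-L,\qquad G=\tau S^*W,\qquad F_t=\sum_{a=0}^{t-1}L^a.
\]
The next proposition is the recursion of \cite[Section 4]{sxy} in our notation. The proofs for this section are in Appendix \ref{app:dyn}.

\begin{proposition}\label{prop:rec}
For every $f\in\calH$,
\begin{equation}\label{eq:rec}
f_t-f=L^t(f_0-f)+N^{-1/2}F_tG(\Delta_f+\xi).
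\end{equation}
Moreover, $A=\tau S^*WS$, and
\begin{equation}\label{eq:basic}
0\preceq L\preceq I,\qquad GG^*\preceq\tau A,\qquad 0\preceq F_t\preceq tI,\qquad 0\preceq F_tA\preceq I.
\end{equation}
\end{proposition}

The eigenvalues of $W^{-1}$, in decreasing order, are
\[
\kappa_j\triangleq 1/q(\tau\mu_j)\le1+\tau\mu_j .
\]
The condition number in \eqref{eq:sxy} is exactly $\kappa=\kappa_1$. Our first bound will use the whole sequence $(\kappa_j)$. Our second will use the following operator, which also reflects how the clients' eigenvectors are aligned.

\begin{definition}[Resolvent average \cite{bmw}]
Let $R=\sum_iw_i(I+\tau\hS_i)^{-1}$ and $\tS_\tau=(R^{-1}-I)/\tau$.
\end{definition}

\begin{lemma}\label{lem:var}
For every $g\in\calH$,
\[
\ip{g}{\tS_\tau g}=\min\Big\{\sum_iw_i\Big(\ip{g_i}{\hS_ig_i}+\frac1\tau\hn{g_i-g}^2\Big):\ \sum_iw_ig_i=g\Big\}.
\]
Splitting a client into several clients can only decrease $\tS_\tau$. Furthermore,
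\[
\frac{\hS}{1+\tau\mu_1}\preceq\tS_\tau\preceq\hS,\qquad
\tS_{\tau'}\preceq\max\{1,\tau/\tau'\}\,\tS_\tau\quad\text{for all }\tau'>0.
\]
\end{lemma}

For FedAvg, $L$ need not commute with $\tS_\tau$. Nevertheless, $\tS_\tau$ controls both terms of \eqref{eq:rec} with absolute constants.

\begin{proposition}\label{prop:free}
For $t\ge1$, let $H=\tS_\tau+(\tau t)^{-1}I$. Then
\[
\|H^{1/2}L^t\|^2\le\frac1{\tau t},\qquad \|H^{1/2}F_tG\|^2\le10.
\]
\end{proposition}

\section{Convergence Results}

\subsection{Prediction error under arbitrary heterogeneity}\label{sec:fixed}

\begin{theorem}[Arbitrary covariates]\label{thm:upper}
For every $f\in\calH$ and every $t\ge1$,
\[
\E_\xi\|f_t-f\|_N^2\le\frac{\kappa}{e\tau t}\hn{f_0-f}^2
+\frac{\sigma^2}{N}\sum_{j=1}^N\min\big\{\kappa_j,\ \tau t\lambda_j,\ (\tau t\lambda_j)^2\big\}
+\frac{2\kappa}{N}\|\Delta_f\|^2 .
\]
\end{theorem}

The middle term is the variance. It compares with the earlier results as follows.
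\begin{itemize}
\item The $j$-th summand is at most $\kappa\min\{1,\tau t\lambda_j\}$. Hence the variance is at most $\kappa/(2e\tau t)$ for $t\le T$, and \eqref{eq:sxy} follows with smaller constants.
\item The $j$-th summand is also at most $\kappa\min\{1,(\tau t/\kappa)\lambda_j\}$. So the bias and variance are bounded as for centralized gradient descent run for time $\tau t/\kappa$ on $N/\kappa$ samples. At worst, local steps divide the sample size by $\kappa$.
\item By \eqref{eq:mu}, the sum is at most $\sum_j\min\{1,\tau t\lambda_j\}+\tau M$. If $K$ has rank $d$, the variance is at most $\sigma^2(d+\tau\min\{d,M\})/N$, compared with $3\kappa\sigma^2d/N$ in \cite[Theorem 3]{sxy}.
\end{itemize}

We next show that Theorem \ref{thm:upper} gives the exact worst-case error. Fix a profile $\bar\lambda_1\ge\dots\ge\bar\lambda_N\ge0$ with $\sum_j\bar\lambda_j\le1$ and $\bar\lambda_1\ge2/N$. A design consists of a normalized kernel, $N$ covariates, and a split of them among at most $M$ clients. Call it admissible if $\lambda_j\le\bar\lambda_j$ for all $j$. Let $f_0=0$ and $f_i^*\equiv f^*$, and let the noise have unit variance. Define
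\[
\calE=\sup_{\text{admissible designs}}\ \inf_{t\ge0}\ \sup_{\hn{f^*}\le1}\E_\xi\|f_t-f^*\|_N^2 .
\]
The stopping time may thus depend on the design. For $u>0$, let $V(u)=V_1(u)+V_2(u)$, where
\[
V_1(u)=\sum_{j=1}^N\min\Big\{1,\frac{\tau\bar\lambda_j}{u}\Big\}^2,\qquad
V_2(u)=\tau\min\Big\{M,\sum_{j:\,\tau\bar\lambda_j\ge u}\min\Big\{1,\frac{\bar\lambda_j}{u}\Big\}\Big\}.
\]

\begin{theorem}[Exact worst-case error]\label{thm:exact}
Let $M\ge2$ and $\tau\ge1$. There is an absolute constant $c>0$ such that
\[
c\,\calE_*\le\calE\le2\,\calE_*,\qquad\text{where}\quad
\calE_*=\min\Big\{\bar\lambda_1,\ \inf_{u>0}\Big(u+\frac{V(u)}N\Big)\Big\}.
\]
\end{theorem}

\begin{corollary}\label{cor:poly}
Let $\beta>1$ and $\bar\lambda_j=c_\beta j^{-\beta}$, where $1/c_\beta=\sum_{j\ge1}j^{-\beta}$. Let $N\ge2/c_\beta$, $M\ge2$ and $1\le\tau\le N$. Then, up to factors depending only on $\beta$,
\[
\calE\asymp\tau^{\frac1{\beta+1}}N^{-\frac\beta{\beta+1}}
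+\min\Big\{\frac{\tau M}N,\ \Big(\frac\tau N\Big)^{\frac\beta{\beta+1}}\Big\}.
\]
\end{corollary}

The two terms have different causes. The first arises because some directions are learned $\tau$ times faster than others with the same eigenvalue, so that no stopping time suits them all. It determines the rate when $M\le(N/\tau^\beta)^{1/(\beta+1)}$. The second arises because a client with little information about a direction can have as much influence on it as a well-informed client. It saturates at $M=(N/\tau)^{1/(\beta+1)}$. The hard designs have unequal local sample sizes, as \eqref{eq:sxy} permits.

\begin{remark}[Model heterogeneity]
The factor $\kappa$ in the last term of Theorem \ref{thm:upper} is also necessary. Let $\tau\ge1$ and $k(x,x')=xx'$. Take two clients with one noiseless observation each, at $1$ and at $\tau^{-1/2}$. Let $f_1^*=f=f_0=0$ and $f_2^*(x)=\sqrt\tau x$, so that $\|\Delta_f\|^2/N=1/2$. The slope of $f_t$ converges to $\sqrt\tau(1-r(1))/(2-r(1)-r(\tau))\ge\sqrt\tau/3$. Hence $\lim_t\|f_t\|_N^2\ge\tau/18\ge\kappa/36$.
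\end{remark}

\subsection{Prediction error without the condition number}\label{sec:free}

The hard designs above have very dissimilar local covariances. The next bound adapts to their similarity, and it covers other norms as well.

\begin{theorem}[Comparison with the resolvent average]\label{thm:free}
Let $t\ge1$, let $Q$ be a positive trace-class operator, and let $\bar\kappa$ be any number such that
\begin{equation}\label{eq:compare}
Q\preceq\bar\kappa\big(\tS_\tau+(\tau t)^{-1}I\big).
\end{equation}
Then, for every $f\in\calH$,
\begin{equation}\label{eq:free}
\E_\xi\|f_t-f\|_Q^2\le\frac{2\bar\kappa}{\tau t}\hn{f_0-f}^2
+\frac{10\sigma^2}N\sum_j\min\{\bar\kappa,\ \tau t\lambda_j(Q)\}
+\frac{20\bar\kappa}N\|\Delta_f\|^2 .
\end{equation}
\end{theorem}

\begin{proof}
With $H$ as in Proposition \ref{prop:free}, put $\Omega=Q^{1/2}H^{-1}Q^{1/2}$. Then $\Omega\preceq\bar\kappa I$ by \eqref{eq:compare}, and $\Omega\preceq\tau tQ$. Hence $\Tr\,\Omega\le\sum_j\min\{\bar\kappa,\tau t\lambda_j(Q)\}$. Apply $Q^{1/2}=(Q^{1/2}H^{-1/2})H^{1/2}$ to \eqref{eq:rec}. By Proposition \ref{prop:free}, the mean has squared norm at most
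$2\|\Omega\|\big(\hn{f_0-f}^2/(\tau t)+10\|\Delta_f\|^2/N\big)$.
Since $\E\xi\xi^\top\preceq\sigma^2I$, the variance is at most $10\sigma^2\Tr(\Omega)/N$.
\end{proof}

For $Q=\tS_\tau$ we may take $\bar\kappa=1$, whatever the data and however large $\tau$ is. For $Q=\hS$, Lemma \ref{lem:var} always permits $\bar\kappa=1+\tau\mu_1\le2\kappa$.

\subsection{Random covariates and the number of rounds}\label{sec:random}

Suppose now that the $x_{ij}\sim\Prob_i$ are independent, and independent of the noise. Let $\Sigma_i=\E\hS_i$ and $\Sigma=\sum_iw_i\Sigma_i$. Then $\|\cdot\|_\Sigma$ is the $L^2$ norm under $\sum_iw_i\Prob_i$. We assume that, for some $\omega,c_0,b\ge1$,
\begin{equation}\label{eq:assume}
\Sigma_i\succeq\Sigma/\omega\quad\text{for all }i,\qquad
\sup_x\ip{k_x}{(\Sigma+\rho I)^{-1}k_x}\le c_0\rho^{-1/b}\quad\text{for all }\rho>0.
\end{equation}
The first condition allows covariate shift. It holds if each $\Prob_i$ has density at least $1/\omega$ with respect to the mixture. The second is the usual bound on leverage scores, and every normalized kernel satisfies it with $b=c_0=1$. It holds with $b=\beta>1$ if the Mercer eigenvalues are $O(j^{-\beta})$ and the eigenfunctions are uniformly bounded, as for periodic Sobolev kernels under the uniform law.

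\begin{theorem}[Random covariates]\label{thm:random}
Assume \eqref{eq:assume}. There is a constant $C=C(\omega,c_0,b)$ such that the following holds with probability at least $1-1/N$ over the covariates. For all $\tau>0$ and $t\ge1$ with $\tau t\le N/\log^{b+1}(eN)$, and for both $Q=\hS$ and $Q=\Sigma$, the bound \eqref{eq:free} is valid with
\[
\bar\kappa=C\,(1+\tau/n^b).
\]
\end{theorem}

Thus $\eta s$ can be as large as $n^b$ at the price of a constant factor, whereas \eqref{eq:sxy} requires $\eta s\mu_1=O(1)$. There is no condition on $M$, on $n$, or on the ratios of the $n_i$.

\begin{theorem}[Exact error after $t$ rounds]\label{thm:rounds}
Let $\beta>1$, $f_0=0$ and $f_i^*\equiv f^*$, and let the noise be standard Gaussian. Write
$\calE_t=\sup_{\hn{f^*}\le1}\E\|f_t-f^*\|_\Sigma^2$, with the expectation over covariates and noise.
\begin{itemize}
\item[(a)] Assume \eqref{eq:assume} with $b=\beta$. For every $t\ge1$, the choice $\tau=\min\{n^\beta,N^{\beta/(\beta+1)}/t\}$ gives
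\[
\calE_t\le C(\omega,c_0,\beta)\Big(\frac1{tn^\beta}+N^{-\frac\beta{\beta+1}}\Big).
\]
\item[(b)] There are a kernel and a common covariate distribution, depending only on $\beta$ and satisfying \eqref{eq:assume} with $b=\beta$ and $\omega=1$, with the following property. If $n_i\equiv n$, then for all $M,n,\eta,s$ and all $t\ge1$,
\[
\calE_t\ge c(\beta)\Big(\min\Big\{1,\frac{1+\tau/n^\beta}{\tau t}\Big\}+N^{-\frac\beta{\beta+1}}\Big)
\ge c(\beta)\Big(\frac1{tn^\beta}+N^{-\frac\beta{\beta+1}}\Big).
\]
\end{itemize}
\end{theorem}

Part (b) shows that the factor $1+\tau/n^\beta$ in the bias cannot be improved, and the two parts give the number of rounds stated in the introduction. For example, let $\beta=2$ and $n=N^{1/4}$. The minimax rate $N^{-2/3}$ then takes $\Theta(N^{1/6})$ rounds, while \eqref{eq:sxy} requires order $N^{2/3}$. The term $1/(tn^\beta)$ is a lower bound for FedAvg and FedProx with a constant stepsize. We make no such claim for other protocols.

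\appendix

\section{Missing Proofs in Section \ref{sec:dyn}}\label{app:dyn}

\begin{proof}[\bf Proof of Proposition \ref{prop:rec}]
Let $z_i$ be the $i$-th block of $\Delta_f+\xi$, and put $v_i=n_i^{-1/2}S_i^*z_i$. A local gradient step maps $f+g$ to $f+(I-\eta\hS_i)g+\eta v_i$. The proximal step maps it to $f+(I+\eta\hS_i)^{-1}(g+\eta v_i)$. For both algorithms, therefore,
\[
f_{i,t}-f=r(\tau\hS_i)(f_{t-1}-f)+\tau q(\tau\hS_i)v_i.
\]
We have $q(\tau\hS_i)S_i^*=S_i^*q(\tau K_i)$ and $S^*z=\sum_i\sqrt{w_i}S_i^*z_i$. Averaging over $i$ and iterating gives \eqref{eq:rec}. The same identities and $1-r(u)=uq(u)$ give $A=\tau S^*WS$. By \eqref{eq:rq}, $0\preceq L\preceq I$ and $0\prec W\preceq I$. Hence $GG^*=\tau^2S^*W^2S\preceq\tau A$ and $0\preceq F_t\preceq tI$. Finally, $F_tA=I-L^t$.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{lem:var}]
The variational formula is standard, and we include the argument. Put $R_i=(I+\tau\hS_i)^{-1}$ and $h=R^{-1}g$. Then $\ip{g_i}{R_i^{-1}g_i}\ge2\ip{g_i}h-\ip h{R_ih}$, with equality at the feasible choice $g_i=R_ih$. So the minimum of $\sum_iw_i\ip{g_i}{R_i^{-1}g_i}$ is $\ip g{R^{-1}g}$. Subtract $\|g\|^2$, use $\sum_iw_i\|g_i\|^2-\|g\|^2=\sum_iw_i\|g_i-g\|^2$, and divide by $\tau$.

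Splitting a client enlarges the feasible set. Taking $g_i\equiv g$ gives $\tS_\tau\preceq\hS$. The objective for $\tau'$ is at most $\max\{1,\tau/\tau'\}$ times the objective for $\tau$. Lastly,
$R^{-1}-I\succeq I-R=\sum_iw_i\tau\hS_iR_i\succeq\tau\hS/(1+\tau\mu_1)$.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{prop:free}]
By \eqref{eq:rq}, $0\preceq L\preceq R$. Hence $\|R^{-1/2}L^{1/2}\|\le1$, and so $LR^{-1}L\preceq L$. That is,
\begin{equation}\label{eq:key}
\tau L\tS_\tau L\preceq LA.
\end{equation}
It follows that $\tau t\,L^tHL^t\preceq tL^{2t-1}(I-L)+L^{2t}$. For $x\in[0,1]$,
\[
tx^{2t-1}(1-x)\le(1-x)\sum_{a=0}^{2t-1}x^a=1-x^{2t}.
\]
This proves the first bound.

For the second, \eqref{eq:rq} gives $uq(u)^2\le4u/(1+u)^2$. Also $\sum_iw_iR_i^2-R^2=\sum_iw_i(R_i-R)^2\succeq0$. Therefore
\[
GG^*=\tau^2\sum_iw_i\hS_i\,q(\tau\hS_i)^2\preceq4\tau\sum_iw_i(R_i-R_i^2)\preceq4\tau(R-R^2).
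\]
Since $\tS_\tau$ is a function of $R$, we get $\|\tS_\tau^{1/2}G\|^2\le4\|(I-R)^2\|\le4$. By \eqref{eq:key} and \eqref{eq:basic},
\[
\|\tS_\tau^{1/2}LF_{t-1}G\|^2\le\tau^{-1}\|(LA)^{1/2}F_{t-1}G\|^2\le\|LA^2F_{t-1}^2\|\le1.
\]
As $F_t=I+LF_{t-1}$, these bounds give $\|\tS_\tau^{1/2}F_tG\|\le3$. Finally, $\|F_tG\|^2\le\tau\|F_t^2A\|\le\tau t$. Hence $\|H^{1/2}F_tG\|^2\le9+1$.
\end{proof}

\section{Proofs in Section \ref{sec:fixed}}

\subsection{Proof of Theorem \ref{thm:upper}}

Let $Z=(SF_tG)(SF_tG)^*$, an $N\times N$ matrix. By \eqref{eq:rec},
\[
\E_\xi\|f_t-f\|_N^2\le2\|SL^t\|^2\hn{f_0-f}^2+\frac{\sigma^2}N\Tr Z+\frac{2\|Z\|}N\|\Delta_f\|^2 .
\]
Since $W\succeq I/\kappa$, we have $\hS\preceq\kappa A/\tau$. Thus
\[
\|SL^t\|^2\le\frac\kappa\tau\max_{0\le a\le1}a(1-a)^{2t}\le\frac\kappa{2e\tau t}.
\]
We bound $Z$ in three ways. By \eqref{eq:basic}, $Z\preceq\tau SF_t^2AS^*$.
\begin{itemize}
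\item Put $B=\sqrt\tau\,W^{1/2}S$, so that $B^*B=A$. Then $W^{1/2}ZW^{1/2}\preceq BF_t^2AB^*$, and the right side has norm $\|F_t^2A^2\|\le1$. Hence $Z\preceq W^{-1}$.
\item Since $F_t^2A\preceq tI$, we have $Z\preceq\tau tK$.
\item Put $D=\tau SF_tS^*$. Then $Z=DW^2D\preceq D^2$, and $0\preceq D\preceq\tau tK$.
\end{itemize}
Weyl's monotonicity theorem now gives $\lambda_j(Z)\le\min\{\kappa_j,\tau t\lambda_j,(\tau t\lambda_j)^2\}$ for every $j$. In particular $\|Z\|\le\kappa$. \qed

\subsection{Proof of Theorem \ref{thm:exact}}

\paragraph{Upper bound.}
At $t=0$ the risk is at most $\bar\lambda_1\le1$. It therefore suffices to consider $u\le1$. Take $t=\lfloor1/u\rfloor\ge1/(2u)$. As $\kappa\le2\tau$, the first term in Theorem \ref{thm:upper} is at most $2u$. If $\tau\bar\lambda_j<u$, the $j$-th summand of the variance is at most $(\tau\bar\lambda_j/u)^2$. Otherwise it is at most $1+\tau\min\{\mu_j,\bar\lambda_j/u\}$. By \eqref{eq:mu}, the summands total at most $V(u)$.

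\paragraph{Lower bound.}
We have $V(v)\ge2$ for $v\le\bar\lambda_1$, so $\calE_*\ge2/N$. Put $u=\calE_*/2$. Then
\[
1/N\le u\le\bar\lambda_1/2\le1/2,\qquad V(u)\ge Nu.
\]
Let $m=\lfloor Nu\rfloor\ge1$. A client with $m$ points has weight $m/N\in[u/2,u]$.

We use the linear kernel on the unit ball of $\reals^N$. A client with $p$ points can have any covariance $D\succeq0$ of rank at most $p$ and trace at most $1$. To see this, write $pD=X^\top X$ with $X\in\reals^{p\times N}$. By the Schur--Horn theorem, some orthogonal $O$ makes the diagonal of $OXX^\top O^\top$ constant. The rows of $OX$ then have squared norm $\Tr D$ and covariance $D$.

In both designs below, every $\hS_i$ is diagonal and $\hS_{jj}\le\bar\lambda_j$, which implies $\lambda_j\le\bar\lambda_j$. By \eqref{eq:rec}, the risk at $f^*=e_1$ equals
\begin{equation}\label{eq:diag}
\hS_{11}(1-A_{11})^{2t}+\frac1N\sum_jZ_j,\qquad Z_j=\hS_{jj}\,(F_t)_{jj}^2\,(GG^*)_{jj}.
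\end{equation}
Both designs also have $\hS_{11}\ge u/10$ and $A_{11}\le3u/2$. For $t<1/u$, the first term of \eqref{eq:diag} is then at least $\frac u{10}(1-3u/2)^{2/u}\ge u/2560$. It remains to bound the second term for $t\ge1/u$.

\medskip\noindent\emph{Case 1: $V_1(u)\ge Nu/2$.}
Put $v_j=\min\{\bar\lambda_j,u/\tau\}$. One client has $m$ points and covariance $e_1e_1^\top$. A second has $N-m$ points and covariance $\sum_{j=2}^{N-m+1}v_je_je_j^\top$. Then $\hS_{11}=m/N\in[u/2,u]$ and $A_{11}\le u$.

Each coordinate is seen by at most one client, so $\hS_{jj}(GG^*)_{jj}=A_{jj}^2$. By \eqref{eq:rq}, $A_{jj}\ge\tau v_j/4$ for $1\le j\le N-m+1$. For these $j$,
\[
Z_j=\big(1-(1-A_{jj})^t\big)^2\ge\tfrac14\min\{1,tA_{jj}\}^2\ge\tfrac1{64}\min\{1,\tau\bar\lambda_j/u\}^2 .
\]
The summands of $V_1$ are non-increasing in $j$, and $N-m\ge N/2$. Hence $\frac1N\sum_jZ_j\ge V_1(u)/(128N)\ge u/256$.

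\medskip\noindent\emph{Case 2: $V_2(u)\ge Nu/2$.}
Put $a_j=\min\{1,\bar\lambda_j/u\}$, so that $a_1=1$. Let $p$ be the least index for which $\alpha=\sum_{j\le p}a_j$ satisfies $\tau\alpha\ge Nu/2$. By the definition of $V_2$, such a $p$ exists, $\tau\bar\lambda_p\ge u$, and $Nu/2\le\tau M$. In particular $\tau a_j\ge1$ for $j\le p$. Minimality of $p$ gives $p-1<Nu/2\le m$ and $\alpha<M+1$. Also $\alpha u\le\sum_j\bar\lambda_j\le1$.

Let $h=\lceil\alpha/4\rceil$. Then $h\le M-1$. Moreover $hu\le1/2$, because either $h=1$ or $h\le\alpha/2$. Assign the indices $j\le p$ one at a time to $h$ groups, always to a group whose sum of $a_j$ is currently smallest. Every group ends with sum at most $\alpha/h+1\le5$.

For each group $J$, create a client with $m\ge p$ points and covariance $\frac15\sum_{j\in J}a_je_je_j^\top$. One more client receives the other $N-hm\ge N/2\ge p$ points and has covariance $\frac u{2\tau}\sum_{j\le p}e_je_j^\top$. All traces are at most $1$, since $u/\tau\le\bar\lambda_j$ for $j\le p$. For $j\le p$, \eqref{eq:rq} gives
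\[
\frac{ua_j}{10}\le\hS_{jj}\le\bar\lambda_j,\qquad A_{jj}\le u+\frac u2,\qquad
(GG^*)_{jj}\ge\frac12\cdot\frac{\tau u}2\,q(u/2)^2\ge\frac{\tau u}7 .
\]
Furthermore, $(F_t)_{jj}\ge(1-e^{-3/2})/(3u/2)\ge1/(2u)$. Thus $Z_j\ge\tau a_j/280$, and $\frac1N\sum_jZ_j\ge u/560$.

In either case the risk is at least $u/2560=\calE_*/5120$ for every $t\ge0$. \qed

\subsection{Proof of Corollary \ref{cor:poly}}

Let $u_1,u_2$ be the two terms in the statement, and let $u=\max\{u_1,u_2\}\le1$. They solve
\[
(\tau/u_1)^{1/\beta}=Nu_1,\qquad \tau\min\{M,u_2^{-1/\beta}\}=Nu_2 .
\]
Summing the series gives $V_1(u)\le C(\tau/u)^{1/\beta}$ and $V_2(u)\le C\tau\min\{M,u^{-1/\beta}\}$. Hence $\calE_*\le Cu$. Conversely, counting the summands equal to $1$ gives
\[
V_1(c_\beta u)\ge\min\{N,\lfloor(\tau/u)^{1/\beta}\rfloor\},\qquad
V_2(c_\beta u)\ge\tau\min\{M,N,\lfloor u^{-1/\beta}\rfloor\}.
\]
So $V(c_\beta u)\ge Nu/2$. Since $V$ is non-increasing and $\bar\lambda_1\ge c_\beta u$, we get $\calE_*\ge\min\{c_\beta,1/2\}\,u$. \qed

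\section{Proofs in Section \ref{sec:random}}

\subsection{Two lemmas}

Throughout this appendix, let $\zeta=1/(40\log(eN))$ and $\delta=1/(4N^2)$. We use the matrix Bernstein inequality in the following form \cite[Theorem 7.7.1]{tropp}. Let the $X_a$ be independent centered symmetric matrices with $\|X_a\|\le B$ and $\sum_a\E X_a^2\preceq U$. Then, for $x\ge\|U\|^{1/2}+B/3$,
\begin{equation}\label{eq:tropp}
\Prob\Big\{\lambda_{\max}\Big(\sum_aX_a\Big)\ge x\Big\}\le\frac{4\,\Tr U}{\|U\|}\exp\Big(-\frac{x^2/2}{\|U\|+Bx/3}\Big).
\end{equation}

\begin{lemma}\label{lem:bern}
(i) Let $X_a$ be finitely many independent centered self-adjoint operators on $\calH$ with $\|X_a\|\le\zeta$. Suppose $\sum_a\E X_a^2$ has norm at most $\zeta$ and trace at most $\zeta N$. Then $\sum_aX_a\preceq I/2$ with probability at least $1-\delta$.

(ii) Let $\hS'$ be the empirical covariance of $p\le N$ independent points, and let $\Sigma'=\E\hS'$. Suppose $\sup_x\ip{k_x}{(\Sigma'+\rho I)^{-1}k_x}\le\zeta p$. Then each of the two inequalities $\pm(\hS'-\Sigma')\preceq(\Sigma'+\rho I)/2$ holds with probability at least $1-\delta$.
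\end{lemma}

\begin{proof}
(i) In finite dimension, obtain $U$ by raising the top eigenvalue of $\sum_a\E X_a^2$ to $\zeta$. With $x=1/2$, the right side of \eqref{eq:tropp} is at most $4(N+1)e^{-1/(10\zeta)}\le\delta$. In general, apply this to $\Pi X_a\Pi$ for finite-rank projections $\Pi$ increasing to $I$. The hypotheses persist because $(\Pi X_a\Pi)^2\preceq\Pi X_a^2\Pi$, and the failure events increase to the one in question.

(ii) Let $z_a=(\Sigma'+\rho I)^{-1/2}k_{x_a}$ and $X_a=\pm(z_a\otimes z_a-\E z_a\otimes z_a)/p$. Then $\|X_a\|\le\zeta$ and $\sum_a\E X_a^2\preceq\zeta\Sigma'(\Sigma'+\rho I)^{-1}$. The last operator has trace at most $\zeta^2p$, so (i) applies.
\end{proof}

Applying part (ii) to each client separately would lose a logarithm. The next lemma shows that there is no such loss on average.

\begin{lemma}[Expected resolvent]\label{lem:multi}
Let $m\ge1$ be an integer. Let $\hS'$ be the empirical covariance of $p\in[m,2m]$ i.i.d.\ points, and let $\Sigma'=\E\hS'$. Suppose $\sup_x\ip{k_x}{(\Sigma'+\rho I)^{-1}k_x}\le c_1\rho^{-1/b}$ for all $\rho>0$. Then, with $c_*=\min\{1/4,(2^bc_1)^{-b}\}$,
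\[
\E(I+m^b\hS')^{-1}\preceq(I+4^{-b}c_*m^b\Sigma')^{-1}.
\]
\end{lemma}

\begin{proof}
Fix $h\in\calH$. The formula for the optimal value of ridge regression reads
\begin{equation}\label{eq:ridge}
\ip h{(I+m^b\hS')^{-1}h}=\min_{\alpha\in\reals^p}\Big\{\Big\|h-\sum_j\alpha_jk_{x_j}\Big\|^2+\frac p{m^b}\|\alpha\|^2\Big\}.
\end{equation}
We construct a good $\alpha$. Let $J=\lfloor\log_2(m+1)\rfloor$. Take disjoint batches of the sample of sizes $m_l=2^{l-1}$ for $1\le l\le J$, and note that $m/4\le m_J\le m$. Unused points get $\alpha_j=0$. Put $\vartheta_l=c_*m_l^b$ and $D_l=(I+\vartheta_l\Sigma')^{-1}$ for $l\ge1$, and $D_0=I$. For all $l\ge1$,
\begin{equation}\label{eq:half}
\frac{\vartheta_l}{m_l}\sup_x\ip{k_x}{D_{l-1}k_x}\le\frac12,\qquad
\frac{\vartheta_l}{m_l}\cdot\frac p{m^b}\le\frac12 .
\end{equation}
Indeed, the first quantity is at most $c_*$ for $l=1$. For $l\ge2$ it is at most $(\vartheta_l/m_l)c_1\vartheta_{l-1}^{1/b-1}=2^{b-1}c_1c_*^{1/b}$. The second quantity is at most $2c_*(m_l/m)^{b-1}$.

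Start from $h_J=h$ and process the batches from largest to smallest. Given $h_l$, set
\[
g=D_lh_l,\qquad \alpha_j=\frac{\vartheta_l}{m_l}g(x_j)\quad(j\text{ in batch }l),\qquad
h_{l-1}=h_l-\sum_{j\text{ in batch }l}\alpha_jk_{x_j}.
\]
Let $\E_l$ denote expectation over batch $l$, which is independent of $h_l$. Then $\E_lh_{l-1}=h_l-\vartheta_l\Sigma'g=g$. By the bias--variance decomposition and \eqref{eq:half},
\[
\E_l\ip{h_{l-1}}{D_{l-1}h_{l-1}}\le\|g\|^2+\frac{\vartheta_l^2}{m_l}\E_x\big[g(x)^2\ip{k_x}{D_{l-1}k_x}\big]
\le\|g\|^2+\frac{\vartheta_l}2\ip g{\Sigma'g}.
\]
Likewise, $\frac p{m^b}\E_l\sum_{j\text{ in batch }l}\alpha_j^2\le\frac{\vartheta_l}2\ip g{\Sigma'g}$. The two upper bounds add up to $\ip g{D_l^{-1}g}=\ip{h_l}{D_lh_l}$. Telescoping over $l$ gives
\[
\E\Big[\|h_0\|^2+\frac p{m^b}\|\alpha\|^2\Big]\le\ip h{D_Jh}.
\]
The claim follows from \eqref{eq:ridge} and $\vartheta_J\ge4^{-b}c_*m^b$.
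\end{proof}

\subsection{Proof of Theorem \ref{thm:random}}

By \eqref{eq:assume}, every $\Sigma_i$ satisfies the hypothesis of Lemma \ref{lem:multi} with $c_1=\omega c_0$. Define
\[
c_2=4^{-b}c_*/\omega,\qquad \Lambda=2+(c_1/\zeta)^b,\qquad \nu=\frac{32\Lambda}{c_2\zeta N}.
\]
Then $1/(\zeta N)\le\nu\le C\log^{b+1}(eN)/N$. In particular $\nu\le C/(\tau t)$ for all pairs $(\tau,t)$ in the theorem. By Theorem \ref{thm:free}, it suffices to prove \eqref{eq:compare}. If $\nu>1$, this follows from $Q\preceq I$. So assume $\nu\le1$.

\paragraph{Step 1: equalizing the clients.}
Put $m=\min\{n,\lfloor\nu^{-1/b}\rfloor\}$, $\tau_0=m^b$ and $\epsilon=\tau_0\nu\in[1/N,1]$. For the analysis only, split every client into groups with sizes in $[m,2m]$. Group $a$ has weight $v_a\le2m/N$, empirical covariance $\hS_a$ and population covariance $\Sigma_a$. Note that $\sum_av_a\Sigma_a=\Sigma$ and $v_a/\epsilon\le2/(N\nu)$. Let
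\[
R_a=(I+\tau_0\hS_a)^{-1},\qquad Y=c_2\tau_0\Sigma,\qquad R_0=(I+Y)^{-1}.
\]
Lemmas \ref{lem:var} and \ref{lem:multi} give
\begin{equation}\label{eq:split}
\tau_0\tS_{\tau_0}\succeq\Big(\sum_av_aR_a\Big)^{-1}-I,\qquad \E R_a\preceq R_0 .
\end{equation}

\paragraph{Step 2: a crude bound for each group.}
Let $\rho=(c_1/(\zeta m))^b$. By Lemma \ref{lem:bern}(ii), the event $\{\Sigma_a\preceq2\hS_a+\rho I\}$ has probability at least $1-\delta$. On it, $I+Y\preceq I+\tau_0\Sigma_a\preceq\Lambda(I+\tau_0\hS_a)$. That is,
\begin{equation}\label{eq:crude}
R_0^{-1}\preceq\Lambda R_a^{-1},\qquad R_a\preceq\Lambda R_0 .
\end{equation}
Condition on all these events, and write $\E'$ for the conditional expectation. The groups remain independent. Any positive operator $X$ determined by one group satisfies $\E'X\preceq(1+2\delta)\E X$. Since $2\delta\le\epsilon/2$, we obtain $\bar R_a\triangleq\E'R_a\preceq(1+\epsilon/2)R_0$.

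\paragraph{Step 3: concentration across groups.}
Let $\Gamma=R_0(I-R_0+\epsilon I)\succeq\epsilon R_0$ and
\[
X_a=v_a\Gamma^{-1/2}(R_a-\bar R_a)\Gamma^{-1/2}.
\]
Both $R_a$ and $\bar R_a$ lie between $0$ and $\Lambda R_0$. Hence $\|X_a\|\le v_a\Lambda/\epsilon\le\zeta$. Moreover,
\[
\sum_a\E'X_a^2\preceq\frac2{N\nu}\Gamma^{-1/2}U\Gamma^{-1/2},\qquad
U=\sum_av_a\E'\big[(R_a-\bar R_a)R_0^{-1}(R_a-\bar R_a)\big].
\]
Replacing the mean $\bar R_a$ by any fixed self-adjoint operator can only increase $U$. We replace it once by $0$ and once by $I$, and use \eqref{eq:crude}:
\begin{align*}
U&\preceq\Lambda\sum_av_a\E'R_a\preceq2\Lambda R_0,\\
U&\preceq\Lambda\sum_av_a\E'\big[(I-R_a)^2R_a^{-1}\big]\preceq\Lambda\tau_0\sum_av_a\E'\hS_a\preceq\frac{2\Lambda}{c_2}Y.
\end{align*}
Let $\Pi$ be the spectral projection of $Y$ for $[0,1]$, and let $\Pi^\perp=I-\Pi$. Since $U\succeq0$,
\[
U\preceq2\Pi U\Pi+2\Pi^\perp U\Pi^\perp\preceq\frac{4\Lambda}{c_2}(Y\Pi+R_0\Pi^\perp)\preceq\frac{16\Lambda}{c_2}R_0(I-R_0).
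\]
The last step uses $y/(1+y)^2\ge y/4$ for $y\le1$, and $y/(1+y)^2\ge1/(2+2y)$ for $y>1$. By the choice of $\nu$,
\[
\sum_a\E'X_a^2\preceq\zeta\,(I-R_0)(I-R_0+\epsilon I)^{-1}.
\]
The right side has norm at most $\zeta$ and trace at most $\zeta\Tr(Y)/\epsilon\le\zeta/\nu\le\zeta N$. By Lemma \ref{lem:bern}(i), with conditional probability at least $1-\delta$,
\begin{equation}\label{eq:avg}
\sum_av_aR_a\preceq(1+\epsilon/2)R_0+\Gamma/2=R_0\Big(I+\frac{I-R_0}2+\epsilon I\Big).
\end{equation}

\paragraph{Step 4: inversion.}
The right side of \eqref{eq:avg} is a function of $Y$. For $y\ge0$ and $z=\frac y{2(1+y)}+\epsilon\le\frac32$,
\[
\frac{1+y}{1+z}-1\ge\frac{y/2-\epsilon}{1+z}\ge\frac y5-\epsilon.
\]
Hence \eqref{eq:split} and \eqref{eq:avg} give $\tau_0\tS_{\tau_0}\succeq Y/5-\epsilon I$, which means $\Sigma\preceq(5/c_2)(\tS_{\tau_0}+\nu I)$. Since $1/\nu\le\zeta N$, Lemma \ref{lem:bern}(ii) also gives $\hS\preceq2\Sigma+\nu I$ with unconditional probability at least $1-\delta$. The total failure probability is at most $(N+2)\delta\le1/N$, and none of these events depends on $(\tau,t)$.

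By Lemma \ref{lem:var}, both choices of $Q$ now satisfy $Q\preceq C(1+\tau/\tau_0)\tS_\tau+C\nu I$. Finally, $1/\tau_0\le n^{-b}+2^b\nu$, while $\tau\nu\le C$ and $\nu\le C/(\tau t)$. This proves \eqref{eq:compare} with $\bar\kappa=C(1+\tau/n^b)$. \qed

\subsection{Proof of Theorem \ref{thm:rounds}}

\paragraph{Part (a).}
Condition \eqref{eq:compare} always holds for $Q=\Sigma$ with $\bar\kappa=\tau t$. Since $\tau t\le N^{\beta/(\beta+1)}\le N$ and $\Tr\,\Sigma\le1$, the risk given the covariates never exceeds $12$. This settles the finitely many $N$ with $N^{\beta/(\beta+1)}>N/\log^{\beta+1}(eN)$.

For all other $N$, Theorem \ref{thm:random} applies, and its exceptional event contributes at most $12/N$. Off that event we have $\bar\kappa\le C$, because $\tau\le n^\beta$. By \eqref{eq:assume},
\[
\sum_j\min\{1,\tau t\lambda_j(\Sigma)\}\le2\,\Tr\big[\Sigma(\Sigma+(\tau t)^{-1}I)^{-1}\big]\le2c_0(\tau t)^{1/\beta}.
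\]
Thus $\calE_t\le C\big(1/(\tau t)+(\tau t)^{1/\beta}/N+1/N\big)$. Substituting $\tau t=\min\{tn^\beta,N^{\beta/(\beta+1)}\}$ gives the claim.

\paragraph{Part (b).}
Let $x=(x^{(l)})_{l\ge1}$ have independent blocks, with $x^{(l)}$ uniform on the sphere of radius $2^{l/2}$ in $\reals^{2^l}$. On the product of these spheres, define
\[
k(x,z)=\sum_{l\ge1}\theta_l\ip{x^{(l)}}{z^{(l)}},\qquad \theta_l=(2^{\beta-1}-1)2^{-\beta l}.
\]
Then $k(x,x)=1$. The functions $\sqrt{\theta_l}\,x^{(l)}_a$ form an orthonormal basis of $\calH$, and they are eigenvectors of $\Sigma$ with eigenvalues $\theta_l$. The leverage score at every $x$ equals $\sum_l2^l\theta_l/(\theta_l+\rho)\le C\rho^{-1/\beta}$. So \eqref{eq:assume} holds.

Let $l$ be the least index with $d=2^l\ge2n+1$. Then $d\le4n$ and $1/\theta_l\le Cn^\beta$. We claim that, for every $l'\ge1$, the unit vector $f^*=\sqrt{\theta_{l'}}\,x^{(l')}_1$ satisfies
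\begin{equation}\label{eq:slow}
\E\ip{f^*}{Af^*}\le\theta_{l'}\tau',\qquad\text{where }\tau'=\min\{\tau,1/\theta_l\}.
\end{equation}
The bound $\theta_{l'}\tau$ follows from $A\preceq\tau\hS$. The bound $\theta_{l'}/\theta_l$ is trivial if $l'=l$, so let $l'\ne l$.

We have $I-r(\tau\hS_i)\preceq\Pi_i$, where $\Pi_i$ projects onto the span of $k_{x_{i1}},\dots,k_{x_{in}}$. Also, $\|\Pi_if^*\|$ is the least norm of a function that agrees with $f^*$ at these $n$ points. Let $X\in\reals^{n\times d}$ have rows $x_{ij}^{(l)}$, and let $z=(f^*(x_{ij}))_j$. Then $z$ is independent of $X$, and $\E zz^\top=\theta_{l'}I$. Interpolating with functions of block $l$ alone gives
\[
\E\|\Pi_if^*\|^2\le\frac1{\theta_l}\E\big[z^\top(XX^\top)^{-1}z\big]=\frac{\theta_{l'}}{\theta_l}\E\,\Tr\big[(XX^\top)^{-1}\big].
\]
A diagonal entry of $(XX^\top)^{-1}$ is the inverse squared distance from one row to the span of the others. This squared distance is $d$ times a $\mathrm{Beta}(\frac{d-n+1}2,\frac{n-1}2)$ variable, and it equals $d$ if $n=1$. Hence
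\[
\E\,\Tr\big[(XX^\top)^{-1}\big]=\frac{n(d-2)}{d(d-n-1)}\le1,
\]
which proves \eqref{eq:slow}.

Now let $l'$ be the least index with $\theta_{l'}\le1/(2t\tau')$. By Jensen's inequality, \eqref{eq:rec}, the bound $L^t\succeq I-tA$ and \eqref{eq:slow},
\[
\calE_t\ge\theta_{l'}\big(\E\ip{f^*}{f_t-f^*}\big)^2=\theta_{l'}\big(\E\ip{f^*}{L^tf^*}\big)^2\ge\frac{\theta_{l'}}4
\ge c\min\Big\{1,\frac1{t\tau'}\Big\}.
\]
Since $1/\tau'\ge c(1+\tau/n^\beta)/\tau$, this gives the first term.

The second term is the usual minimax bound. Choose a block $l''$ whose dimension $d''$ lies in $(N^{1/(\beta+1)},2N^{1/(\beta+1)}]$. Consider the functions $\sqrt{c'/N}\ip v{x^{(l'')}}$ for $v\in\{\pm1\}^{d''}$. For a small $c'=c'(\beta)\le1$, they lie in the unit ball of $\calH$. Their squared $L^2$ distances are $4c'/N$ times the Hamming distances. Flipping one sign changes the law of the data by Kullback--Leibler divergence $2c'\le2$. By Assouad's lemma \cite[Theorem 2.12]{tsybakov}, every estimator of $v$ then has worst-case expected Hamming error at least $cd''$. Hence $\calE_t\ge c\,d''/N\ge cN^{-\beta/(\beta+1)}$. Averaging the two lower bounds completes the proof. \qed

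\end{document}
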